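# Limits of Adaptive Sampling for Learning Shared Subgraphs in Ising Model Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two graphical models on the same $p$ vertices may share only a few edges. It is natural to hope that adaptively discarding vertices makes these edges much cheaper to learn than the two graphs. This paper shows that, in the worst case, it does not. We consider zero-field ferromagnetic Ising models with a known uniform coupling $\lambda>0$ and maximum degree $d\ge3$, both fixed as $p$ grows. Let $\Psi=e^{4\lambda(d-1)}/(\lambda\tanh\lambda)$. Deciding whether the graphs share no edge or exactly one edge requires $\Omega(d^{-5}\Psi\,p\log p)$ vertex measurements, even if the vertices measured in each sample are chosen using all earlier samples. Both graphs can be learned entirely from $O(d\,\Psi\,p\log p)$ measurements. This determines the minimax cost of learning a shared subgraph up to a polynomial in $d$, at every temperature. It also shows that the guarantee of Varıcı, Sihag, and Tajer for isolated shared subgraphs cannot be extended to general pairs by any algorithm.

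## 1 INTRODUCTION

Graphical models describe the conditional dependence among random variables by a graph. When one system is observed in two modes or under two conditions, it gives rise to two graphs on the same vertices. The object of interest is then often the set of edges present in both, which can be far smaller than either graph.

Varıcı et al. (2021) introduced the problem of learning only this shared subgraph for a pair of Ising models. Their algorithm saves measurements by pruning the vertices that appear not to belong to it. When the shared subgraph spans $q$ vertices and is isolated from the rest of both graphs, they state a sample complexity of order

$$\frac{e^{\lambda d}}{\lambda^2}\log\frac q\lambda+\frac{\log p}{\lambda^2}\tag{1}$$

at a fixed confidence level. The appeal of (1) is that the exponential factor does not multiply $\log p$. Their experiments show gains without isolation as well. Their necessary conditions assume perfect pruning, and so do not limit what pruning can achieve.

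For learning a single graph from full samples, lower bounds are given in (Santhanam and Wainwright, 2012) and efficient algorithms in (Vuffray et al., 2016; Klivans and Meka, 2017). Lokhov et al. (2018) place the optimal dependence on $\lambda d$ between $e^{\lambda d}$ and $e^{4\lambda d}$, and explain it as a waiting time for rare spin flips. The adaptive measurement model used here is due to Dasarathy et al. (2016). In that model, Scarlett and Cevher (2017) show for $\lambda d\ge1$ that learning an *entire* graph requires a number of measurements of order

$$\max\left\{\frac{p\log p}{\lambda\tanh\lambda},\ \frac{e^{\lambda(d-1)}\log(pd)}{\lambda d},\ pd\log\frac p{8d}\right\}.\tag{2}$$

They note that the exponential term in (2) loses a factor of $p$ relative to the passive bound.

The closest result for pairs of models is that of Gangrade et al. (2020). With full samples, they show that even detecting a sparse *difference* costs $\log p$ times a factor exponential in the model width. Their ensembles modify a few of many disjoint copies of a small known graph. An adaptive decoder can test such copies sequentially and avoid the factor $\log p$. Likewise, the adaptive lower bound of Castro et al. (2014) for detecting correlations has no logarithmic factor, and they show that adaptivity nearly removes this factor for structured alternatives.

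In contrast to these studies, we prove an adaptive lower bound in which the factors $p$, $\log p$, and $e^{4\lambda(d-1)}$ are multiplied together, although the decoder has to output only one bit. The bound is minimax, and it holds for fixed $d\ge3$ and $\lambda>0$ as $p\to\infty$. Up to a polynomial in $d$, it is met by learning the two graphs separately.

## 2 GRAPHICAL MODELS

Let $\mathcal G_1=(V,E_1)$ and $\mathcal G_2=(V,E_2)$ be graphs on $V\triangleq[p]$ with degrees at most $d$. The shared edges form the set $E_{\rm s}\triangleq E_1\cap E_2$, and $V_{\rm s}$ is the set of their endpoints.

**Ising model:** A sample of $\mathcal G_i$ is a vector in $\{-1,1\}^V$ with pmf

$$f_i(x)\propto\exp\Big(\lambda\sum_{\{u,w\}\in E_i}x^ux^w\Big).$$

All samples are independent, and $\lambda>0$ and $d$ are known. Define

$$\varphi(x\mid h)\triangleq\frac{e^{hx}}{2\cosh h},\qquad \Psi\triangleq\frac{e^{4\lambda(d-1)}}{\lambda\tanh\lambda}.$$

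Given all other spins, $X^u$ has law $\varphi(\cdot\mid\lambda\sum_{w\in\mathcal N(u)}X^w)$, where $\mathcal N(u)$ is the neighborhood of $u$. We write $D$ for the Kullback–Leibler divergence and $\mathsf{TV}$ for the total variation distance. Logarithms are natural.

## 3 OBJECTIVES AND METRICS

**Graph decoding.** We allow the decoder to choose its measurements separately in the two graphs.

**Definition 1** (Adaptive decoder). *In round $t$, the decoder uses its random seed and its earlier observations to select $i_t\in\{1,2\}$ and a nonempty set $S_t\subseteq V$. It then observes the spins in $S_t$ of a fresh sample of $\mathcal G_{i_t}$. The decoder has budget $N$ if always $\sum_t|S_t|\le N$. Its transcript consists of its seed and its observations.*

This includes every pruning algorithm. Varıcı et al. (2021) count a vertex measured in both graphs once, which changes the cost by a factor of two.

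**Performance metrics.** Let $\mathsf N_q$ be the smallest budget with which some decoder outputs $E_{\rm s}$ with probability at least $2/3$ for every pair with $|V_{\rm s}|\le q$. Let $\mathsf N_{\rm all}$ be the corresponding budget for outputting $(E_1,E_2)$ for every pair. The *advantage* of a test between two priors is the difference between its acceptance probabilities under them.

**Proof overview.** A common way to simplify a lower bound is to reveal most of the instance to the decoder. That fails here. If both graphs are matchings and $\mathcal G_1$ is revealed, sequential tests of its edges find a single shared edge with $O_\lambda(p)$ measurements (Appendix C). Both graphs therefore have to remain hidden.

We hide them by randomly relabeling an independent set in a fixed graph. Given the other spins, measurements of the relabeled vertices are independent, even at low temperature. A switching argument then compares two relabelings that agree at one vertex with two that agree nowhere.

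## 4 LOWER BOUND

### 4.1 Hiding an Edge by Relabeling

**Definition 2** (Template). *An $(m,J)$-template, where $J>0$, is a graph $H$ with degrees at most $d$ and an induced matching $\{a_jb_j:j\in[m]\}$ with the following property. If $Z$ is an Ising sample of $H$ and $h(j)\triangleq\lambda\sum_{w\in\mathcal N(a_j)}Z^w$, then*

$$\mathbb E\,D\big(\varphi(\cdot\mid h(j))\,\big\|\,\varphi(\cdot\mid h(k))\big)\le J\qquad\text{for all }j,k\in[m].\tag{3}$$

Let $R$ be the set of vertices of $H$ outside the matching, and suppose that $p\ge2m+2|R|$. Fix disjoint subsets $U$, $B=\{\beta_1,\dots,\beta_m\}$, $R_1$, and $R_2$ of $V$, with $|U|=m$ and $|R_i|=|R|$. Let $\tau_1$ be the identity on $[m]$, and let $\tau_2$ be a uniformly random permutation of $[m]$.

Given bijections $\pi_1,\pi_2:U\to[m]$, let $\mathcal G_i$ be the copy of $H$ obtained by placing

- the set $R$ on $R_i$, in a fixed way;
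- the vertex $b_{\tau_i(j)}$ at $\beta_j$, for each $j$;
- the vertex $a_{\tau_i(j)}$ at $\pi_i^{-1}(j)$, for each $j$.

All other vertices are isolated in $\mathcal G_i$. Since the matching is induced, every edge of $\mathcal G_i$ either meets $R_i$ or has the form $\{u,\beta_{\pi_i(u)}\}$. The vertices of $R_i$ are isolated in the other graph. Hence

$$E_{\rm s}=\big\{\{u,\beta_{\pi_1(u)}\}:\ u\in U,\ \pi_1(u)=\pi_2(u)\big\}.\tag{4}$$

We draw $(\pi_1,\pi_2)$ independently of $\tau_2$. Let $\mathbb P_\emptyset$ be the law of the transcript when $(\pi_1,\pi_2)$ is uniform over the pairs that agree nowhere. For $v\in U$, let $\mathbb P_v$ be its law when $(\pi_1,\pi_2)$ is uniform over the pairs that agree only at $v$.

**Proposition 1.** *Fix $d$, $\lambda$, and $J$. For every $(m,J)$-template and every adaptive decoder with budget $N$,*

$$\frac1m\sum_{v\in U}\mathsf{TV}(\mathbb P_v,\mathbb P_\emptyset)\le\frac{300\,NJ}{m\log m}+o(1)\qquad(m\to\infty).\tag{5}$$

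*The $o(1)$ term is uniform over templates, decoders, and budgets.*

This is the main technical step, and it is proved in Appendix A.

### 4.2 Templates with Uninformative Vertices

We now seek templates with $m$ proportional to $p$ and with small $J$. For $d\ge3$, define

$$\Delta\triangleq d-2\sqrt{d-1},\qquad\gamma\triangleq\frac{2\Delta}5,\qquad\lambda_d\triangleq\frac{\log(2ed)}{2\gamma}.$$

**Lemma 1.**

*(a) For every $\lambda>0$, a perfect matching with $m$ edges is an $(m,2\lambda\tanh\lambda)$-template.*

*(b) Let $d\ge3$ and $\lambda\ge\lambda_d$. For every sufficiently large even $s$, there is an $(m,J)$-template on $s$ vertices with*

$$m\ge\frac s{4d},\qquad J=32e\,\lambda d\,e^{-4\lambda(d-1)}.$$

*Proof.* The symmetrized divergence between $\varphi(\cdot\mid h)$ and $\varphi(\cdot\mid h')$ is $(h-h')(\tanh h-\tanh h')$. The spins outside $\{a_1,\dots,a_m\}$ determine every $h(j)$, and given these spins, $Z^{a_j}$ has mean $\tanh h(j)$. Thus the left side of (3) is at most

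$$\mathbb E\big[(h(j)-h(k))(Z^{a_j}-Z^{a_k})\big].\tag{6}$$

For a perfect matching and $j\ne k$, this equals $2\lambda\tanh\lambda$, which proves (a).

For (b), we use two facts about a uniformly random $d$-regular graph on $s$ vertices. For each fixed $\epsilon>0$, its second adjacency eigenvalue is at most $2\sqrt{d-1}+\epsilon$ with probability tending to one (Friedman, 2008). For each fixed $g$, its girth exceeds $g$ with probability tending to a positive limit (Bollobás, 1980). Choose $H$ with both properties, for $\epsilon=\Delta/10$ and $g=\lceil40d/\Delta\rceil$.

Let $\partial S$ be the set of edges leaving $S$. We claim that

$$|\partial S|\ge2d-2+\gamma(|S|-2)\qquad\text{whenever }2\le|S|\le s/2.\tag{7}$$

If $|S|\le g$, then $S$ induces a forest, so $|\partial S|\ge2d-2+(d-2)(|S|-2)$, and $\gamma\le d-2$. If $|S|>g$, the spectral gap gives $|\partial S|\ge0.45\Delta|S|\ge\gamma|S|+2d$. This proves (7).

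To find the matching, repeatedly choose an available edge $ab$ and discard all edges meeting $\mathcal N(a)\cup\mathcal N(b)$. Each step discards at most $2d^2$ of the $sd/2$ edges. The result is an induced matching with $m\ge s/(4d)$.

It remains to bound (6), which we do by a Peierls argument. Let $M$ be the set of vertices carrying the less frequent sign of $Z$, with ties resolved by a fixed rule. Put $I_j=\mathbb 1\{a_j\in M\}$ and $n_j=|\mathcal N(a_j)\cap M|$. Since $H$ is regular,

$$(h(j)-h(k))(Z^{a_j}-Z^{a_k})=4\lambda(n_j-n_k)(I_j-I_k)\le4\lambda(n_jI_j+n_kI_k).\tag{8}$$

If $a_j$ lies in a connected component $S$ of the subgraph induced by $M$, then $n_j\le|S|-1$, and every edge of $\partial S$ joins opposite spins. For a fixed $S$, the latter event has probability at most $e^{-2\lambda|\partial S|}$, because flipping $S$ is injective and multiplies the weight by $e^{2\lambda|\partial S|}$.

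At most $(ed)^{\ell-1}$ connected sets of size $\ell$ contain a given vertex (Borgs et al., 2013, Lemma 2.1). Using (7) and $e^{-2\lambda\gamma}\le1/(2ed)$, we obtain

$$\mathbb E[n_jI_j]\le e^{-4\lambda(d-1)}\sum_{\ell\ge2}(\ell-1)(ed)^{\ell-1}(2ed)^{-(\ell-2)}=4ed\,e^{-4\lambda(d-1)}.$$

Substituting this into (8) proves (b). □

### 4.3 Sample Complexity

**Theorem 1** (One shared edge). *Fix $d$ and $\lambda>0$, and let $\kappa$ be either of the following:*

*(a) $\displaystyle\kappa=\frac{10^{-6}}{\lambda\tanh\lambda}$, for any $d\ge1$;*

*(b) $\displaystyle\kappa=\frac{10^{-6}\,e^{4\lambda(d-1)}}{\lambda d^2}$, for $d\ge3$ and $\lambda\ge\lambda_d$.*

*For all large $p$, there are priors $\Pi_0$ and $\Pi_1$ on pairs of graphs with degrees at most $d$, sharing no edge and exactly one edge, respectively, with the following property. For every adaptive decoder with budget $N$, both its advantage in testing $\Pi_0$ against $\Pi_1$ and its probability of outputting $E_{\rm s}$ under $\Pi_1$ are at most*

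$$\frac N{\kappa\,p\log p}+o(1).\tag{9}$$

*In case (a), both graphs are matchings. For every $d\ge3$ and $\lambda>0$, one of the two cases gives $\kappa\ge c_0d^{-5}\Psi$, where $c_0>0$ is an absolute constant.*

*Proof.* In case (a), use Lemma 1(a) with $m=\lfloor p/2\rfloor$. In case (b), use Lemma 1(b) with $s$ the largest even integer not exceeding $p/2$, so that $m\log m\ge p\log p/(10d)$ for large $p$. In both cases the right side of (5) is at most (9).

Let $\Pi_0$ be the prior underlying $\mathbb P_\emptyset$, and let $\Pi_1$ be the uniform mixture over $v$ of the priors underlying $\mathbb P_v$. By (4), they have the stated numbers of shared edges. The bound on the advantage follows from (5) and the convexity of $\mathsf{TV}$.

Let $\mathcal O_v$ be the event that the output is a single edge joining $v$ to $B$. These events are disjoint. Therefore the probability of success under $\Pi_1$ is at most

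$$\frac1m\sum_v\mathbb P_v(\mathcal O_v)\le\frac1m+\frac1m\sum_v\mathsf{TV}(\mathbb P_v,\mathbb P_\emptyset).$$

For the last claim, first suppose that $\lambda\ge\lambda_d$. Then $\lambda\ge1/d$, so $\tanh\lambda\ge1/(2d)$, and (b) gives $\kappa\ge10^{-6}\Psi/(2d^3)$. If $\lambda<\lambda_d$, then

$$e^{4\lambda(d-1)}\le(2ed)^{2d/\gamma}=O(d^5),$$

since $2d/\gamma=5+O(d^{-1/2})$. In this case (a) suffices. □

## 5 COMPARISONS

**Shared versus complete structure learning.** The following benchmark, proved in Appendix B, shows that Theorem 1 has the correct dependence on $p$ and $\lambda$. Its decoder treats the graphs separately and runs in time $p^{O(d)}$.

**Theorem 2.** *Fix $d\ge2$ and $\lambda>0$. For all large $p$, an adaptive decoder with budget $1201\,d\,\Psi\,p\log p$ recovers both graphs with probability $1-o(1)$, uniformly over pairs with degrees at most $d$.*

A decoder attaining $\mathsf N_2$ gives a test between $\Pi_0$ and $\Pi_1$ with advantage at least $1/3$. The two theorems therefore yield the following.

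**Corollary 1.** *There are absolute constants $c,C>0$ such that, for every $d\ge3$ and $\lambda>0$, all $p\ge p_0(d,\lambda)$, and all $2\le q\le p$,*

$$c\,d^{-5}\,\Psi\,p\log p\ \le\ \mathsf N_2\ \le\ \mathsf N_q\ \le\ \mathsf N_{\rm all}\ \le\ C\,d\,\Psi\,p\log p.$$

**Comparison with the guarantee for isolated subgraphs.** Suppose that a budget of the form

$$p\,\big[F(\lambda,d,q)+G(\lambda,d)\log p\big]$$

suffices without isolation, for some $d\ge3$. Taking $q=2$ in Corollary 1 forces $G\ge c\,d^{-5}\Psi$, whatever $F$ is. Thus the separation in (1) between the exponential factor and $\log p$ fails for general pairs. This does not contradict (1), since the shared edge in Theorem 1(b) is not isolated.

In Theorem 1(a), the shared edge is isolated. Hence, even under isolation, no pruning rule can reduce the average number of measurements per vertex below the order $\lambda^{-2}\log p$ of the second term in (1).

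**Comparison with bounds for a single graph.** For fixed $d\ge3$ and $\lambda$, the exponential term in (2) is $O(\log p)$, and it is eventually dominated by the other two terms. Corollary 1 puts the exponential in the coefficient of $p\log p$ and multiplies its exponent by four. It does so for the easier task of learning at most one shared edge.

**Comparison with clamped measurements.** The factor $\log p$ in Theorem 1 does not follow merely from each measurement returning one bit. Define a *clamped measurement* as one in which the decoder selects a graph, a vertex $u$, and values for all other spins, and then receives one draw of $X^u$ from its conditional law.

**Proposition 2.** *For pairs with degrees at most $d$ and at most one shared edge, $O(d^2p/\tanh^4\lambda)$ clamped measurements suffice to recover $E_{\rm s}$ with probability at least $0.9$. Recovering either graph requires $\Omega(p\log p)$ clamped measurements.*

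The proof, in Appendix C, follows the idea of applying a common random hash to two sets (Håstad and Wigderson, 2007). With control over the spins, a shared edge is thus cheaper to learn than either graph by an unbounded factor.

## 6 CONCLUSION

For Ising ferromagnets with fixed uniform coupling and fixed maximum degree $d\ge3$, detecting one shared edge has been shown to cost as many adaptive measurements as learning both graphs, up to a factor $O(d^6)$. This is a worst-case statement, and it leaves room for gains on particular ensembles, such as those reported by Varıcı et al. (2021). The exact polynomial in $d$, and the regime in which $d$ or $\lambda$ varies with $p$, are not settled here.

## A Proof of Proposition 1

The proof uses switchings of permutations, Maurey's (1979) permutation martingale, and truncated likelihood ratios. These are standard tools; see Castro and Tánczos (2017) for truncation in adaptive sensing.

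Throughout, $o(1)$ and $O(\cdot)$ depend only on $d$, $\lambda$, and $J$. We may assume that $N\le m\log m/J$, since (5) is trivial otherwise. Set

$$n\triangleq\left\lfloor\frac{\log m}{25J}\right\rfloor,\qquad\eta\triangleq\frac N{nm}.$$

Call a vertex *heavy* if it is measured more than $n$ times in total. In every run, at most $\eta m$ vertices are heavy.

Fix $v\in U$. Until the last step of the proof, we stop the decoder just before any round that would make $v$ heavy.

### A.1 Generating the measurements

For each $i\in\{1,2\}$ and $t\le N$, draw an independent sample $Z_{i,t}$ of $H$ and discard its spins at $a_1,\dots,a_m$. Also draw uniform spins for the isolated vertices of $\mathcal G_i$. We call these variables the *environment*. It is independent of $(\pi_1,\pi_2,\tau_2)$. Define

$$\bar h_{i,t}(\ell)\triangleq\lambda\sum_{w\in\mathcal N(a_\ell)}Z^w_{i,t},\qquad h_{i,t}(j)\triangleq\bar h_{i,t}(\tau_i(j)).$$

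Suppose that round $t$ measures $\mathcal G_i$. The spins outside $U$ are read from the environment, using $\tau_i$. Each measured $u\in U$ returns an independent draw from $\varphi(\cdot\mid h_{i,t}(\pi_i(u)))$, which we call an *answer*. Since the vertices $a_j$ are pairwise nonadjacent, this procedure generates the correct law.

### A.2 Switching

Let $\sigma_1,\sigma_2:U\to[m]$ be independent uniform bijections. For $j\in[m]$, put $w_i(j)\triangleq\sigma_i^{-1}(j)$. Let $\sigma_i^j$ be obtained from $\sigma_i$ by exchanging its values at $v$ and $w_i(j)$.

Our sample space records $\sigma_1,\sigma_2,\tau_2$, the seed, the environment, and the answers. Let $\mathbb Q$ be the law under which the answers are generated with $(\pi_1,\pi_2)=(\sigma_1,\sigma_2)$. Let $\mathbb Q^{jk}$ be the law under which they are generated with $(\pi_1,\pi_2)=(\sigma_1^j,\sigma_2^k)$.

The map $\sigma_i\mapsto(\sigma_i^j,w_i(j))$ is a bijection onto $\{\pi:\pi(v)=j\}\times U$. This gives the following property.

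> **(S)** Under $\mathbb Q^{jk}$, the pair $(\pi_1,\pi_2)$ is uniform subject to $\pi_1(v)=j$ and $\pi_2(v)=k$. The vertices $w_1(j)$ and $w_2(k)$ are uniform on $U$, and they are independent of this pair and the transcript.

Define

$$A_i(j)\triangleq\prod_{(t,x)}\frac{\varphi(x\mid h_{i,t}(j))}{\varphi(x\mid h_{i,t}(\sigma_i(v)))},\qquad L_i(j)\triangleq\prod_{(t,x)}\frac{\varphi(x\mid h_{i,t}(\sigma_i(v)))}{\varphi(x\mid h_{i,t}(j))}.$$

The first product runs over the rounds $t$ and answers $x$ of $v$ in $\mathcal G_i$. The second runs over those of $w_i(j)$ in $\mathcal G_i$. Both equal one if $w_i(j)=v$. The decoder's selection rule is the same under all these laws, so

$$\frac{d\mathbb Q^{jk}}{d\mathbb Q}=A_1(j)L_1(j)A_2(k)L_2(k).\tag{10}$$

### A.3 Truncating the likelihood ratios

Form each product in time order, and freeze it as soon as it exceeds $m^{1/21}$. Denote the results by $\tilde A_i(j)$ and $\tilde L_i(j)$. Every factor lies in $[e^{-2\lambda d},e^{2\lambda d}]$. Hence, for large $m$, all truncated products are at most $K\triangleq m^{1/20}$ at all times.

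Put $F_i(j)\triangleq\tilde A_i(j)\tilde L_i(j)$, and let $\tilde{\mathbb Q}^{jk}$ have density $F_1(j)F_2(k)$ with respect to $\mathbb Q$. This is a probability measure. It describes the experiment in which a switched vertex of $\mathcal G_i$ reverts to its position under $\sigma_i$ once its product is frozen.

**Lemma 2.** *Uniformly in $j$ and $k$, we have $\mathsf{TV}(\mathbb Q^{jk},\tilde{\mathbb Q}^{jk})\le2\eta+o(1)$.*

*Proof.* The two measures coincide on the event that none of the four products in (10) is frozen. It suffices to bound the probability of freezing under $\mathbb Q^{jk}$.

Consider one of the four products. Condition on $\sigma_1,\sigma_2,\tau_2$, the seed, and the rounds before $t$. These determine whether the product receives a factor in round $t$, and the environment of round $t$ is independent of them. The answer is drawn from the law in the numerator of the factor. By (3), the logarithm of the factor therefore has conditional mean at most $J$. Its absolute value is at most $2\lambda d$.

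Since $nJ\le(\log m)/25$, the maximal Azuma–Hoeffding inequality bounds the probability of freezing within the first $n$ factors by

$$\exp\left(-\frac{(1/21-1/25)^2\log^2m}{8n\lambda^2d^2}\right)=o(1).$$

The products $A_1(j)$ and $A_2(k)$ have at most $n$ factors, by the stopping rule. The other two have at most $n$ factors unless $w_1(j)$ or $w_2(k)$ is heavy. By (S), each of these two events has probability at most $\eta$. □

### A.4 Decorrelating the two graphs

For $f:[m]\to\mathbb R$, write $\langle f\rangle\triangleq\frac1m\sum_jf(j)$.

**Lemma 3.** $\mathbb E_{\mathbb Q}\big|\langle F_1F_2\rangle-\langle F_1\rangle\langle F_2\rangle\big|=o(1)$.

*Proof.* The rounds in which $v$ is measured may depend on everything observed earlier. We handle this by a union bound over all possible histories of $v$.

A *record* $r$ consists of an index $\ell_0\in[m]$ and a time-ordered list of at most $n$ pairs $(t,x)\in[N]\times\{-1,1\}$. For $\ell\in[m]$, let $\bar\alpha_{i,r}(\ell)$ be the product of

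$$\varphi(x\mid\bar h_{i,t}(\ell))\big/\varphi(x\mid\bar h_{i,t}(\ell_0))$$

over this list, frozen as above. It lies in $[0,K]$ and depends only on the environment. For the realized record $r$ of $v$ in $\mathcal G_i$, with $\ell_0=\tau_i(\sigma_i(v))$, we have $\tilde A_i=\bar\alpha_{i,r}\circ\tau_i$. The number of pairs of records is at most

$$m^2(2N+1)^{2n}=\exp(O(\log^2m)).\tag{11}$$

Fix two records $r_1,r_2$, without conditioning on their being realized. Put $\alpha_i\triangleq\bar\alpha_{i,r_i}\circ\tau_i$ and $\delta\triangleq m^{-1/5}$.

First, condition on the environment. Then $\langle\alpha_1\rangle$ and $\langle\alpha_2\rangle$ are constants. The quantity $\langle\alpha_1\alpha_2\rangle$ is a function of the uniform permutation $\tau_2$, with mean $\langle\alpha_1\rangle\langle\alpha_2\rangle$. A transposition changes it by at most $K^2/m$. Exposing $\tau_2$ one value at a time thus gives a martingale with increments at most $K^2/m$ in absolute value. By Azuma's inequality,

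$$\big|\langle\alpha_1\alpha_2\rangle-\langle\alpha_1\rangle\langle\alpha_2\rangle\big|\le\delta\tag{12}$$

except with probability $2\exp(-\delta^2m/(2K^4))=2\exp(-m^{2/5}/2)$.

Next, condition also on $\sigma_1,\sigma_2,\tau_2$ and the seed, and expose the answers one at a time. Under $\mathbb Q$, each running product $\tilde L_i(j)$ is a martingale starting at one, because its answers are drawn from the laws in its denominators. Each answer changes at most one of these $2m$ products. Consequently,

$$\langle\alpha_1\alpha_2\tilde L_1\tilde L_2\rangle,\qquad\langle\alpha_1\tilde L_1\rangle,\qquad\langle\alpha_2\tilde L_2\rangle$$

are martingales with at most $N$ steps and increments at most $K^4/m$ in absolute value. Azuma's inequality gives

$$\big|\langle\alpha_1\alpha_2\tilde L_1\tilde L_2\rangle-\langle\alpha_1\alpha_2\rangle\big|\le\delta,\qquad\big|\langle\alpha_i\tilde L_i\rangle-\langle\alpha_i\rangle\big|\le\delta\quad(i=1,2),\tag{13}$$

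except with probability

$$6\exp\left(-\frac{\delta^2m^2}{2NK^8}\right)\le6\exp\left(-\frac{Jm^{1/5}}{2\log m}\right).$$

By (11), for large $m$, the bounds (12) and (13) hold for all pairs of records outside an event of probability at most $\exp(-m^{1/6})$. Applying them to the realized records gives

$$\big|\langle F_1F_2\rangle-\langle F_1\rangle\langle F_2\rangle\big|\le2\delta+\delta(K^2+K)\le4m^{-1/10}.$$

On the exceptional event, the left side is at most $K^4$. Taking expectations proves the lemma. □

### A.5 Completing the proof

Define

$$\mathbb Q^{=}\triangleq\frac1m\sum_j\mathbb Q^{jj},\qquad\mathbb Q^{\times}\triangleq\frac1{m^2}\sum_{j,k}\mathbb Q^{jk}.$$

The corresponding mixtures of the measures $\tilde{\mathbb Q}^{jk}$ have densities $\langle F_1F_2\rangle$ and $\langle F_1\rangle\langle F_2\rangle$. Lemmas 2 and 3 therefore give

$$\mathsf{TV}(\mathbb Q^=,\mathbb Q^\times)\le4\eta+o(1).\tag{14}$$

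We next exclude agreements away from $v$. Let $\mathcal D$ be the event that $\sigma_1$ and $\sigma_2$ agree nowhere on $U\setminus\{v\}$. Let $\mathcal D'$ be the same event for $\pi_1$ and $\pi_2$. Under $\mathbb Q^{jk}$, these events can differ only if one of the two pairs agrees at a vertex of $\{w_1(j),w_2(k)\}\setminus\{v\}$. Each of these four possibilities has probability at most $1/m$. For $(\sigma_1,\sigma_2)$ this follows from their independence, and for $(\pi_1,\pi_2)$ it follows from (S).

Under $\mathbb Q^=$, the pair $(\pi_1,\pi_2)$ is uniform subject to agreeing at $v$. Under $\mathbb Q^\times$, it is uniform. The fraction of permutations without a fixed point tends to $e^{-1}$. Hence, uniformly over events $\mathcal F$ determined by the stopped transcript,

$$\mathbb Q^=(\mathcal F\cap\mathcal D)=e^{-1}\mathbb P_v(\mathcal F)+o(1),\qquad\mathbb Q^\times(\mathcal F\cap\mathcal D)=e^{-1}\mathbb P_\emptyset(\mathcal F)+o(1).$$

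The sample space in (14) records $\sigma_1$ and $\sigma_2$, so (14) applies to $\mathcal F\cap\mathcal D$. It yields

$$|\mathbb P_v(\mathcal F)-\mathbb P_\emptyset(\mathcal F)|\le4e\eta+o(1).$$

Finally, return to the unstopped decoder. For any event $\mathcal E$ of its transcript, the event $\mathcal E\cap\{v\text{ is not heavy}\}$ is determined by the stopped transcript. Thus

$$\mathbb P_\emptyset(\mathcal E)-\mathbb P_v(\mathcal E)\le4e\eta+\mathbb P_\emptyset(v\text{ is heavy})+o(1).$$

Maximize over $\mathcal E$ and average over $v$. Since at most $\eta m$ vertices are heavy, the left side of (5) is at most $(4e+1)\eta+o(1)$. As $25(4e+1)<300$, this proves Proposition 1. □

## B Learning Both Graphs

We treat one graph at a time. A *candidate* for $u$ is a set $W\subseteq V\setminus\{u\}$ with $|W|\le d$. There are at most $p^{d+1}$ pairs $(u,W)$. Define

$$\ell_{u,W}(x)\triangleq\varphi\Big(x^u\,\Big|\,\lambda\sum_{w\in W}x^w\Big),\qquad r_{u,W}\triangleq\frac{\ell_{u,W}}{\ell_{u,\mathcal N(u)}}.$$

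### B.1 Evidence against a wrong neighborhood

**Lemma 4.** *Let $d\ge2$. For each $u$, there is a list of at most $d+1$ functions $g$ of one sample, each bounded in terms of $d$ and $\lambda$ and satisfying $\mathbb Eg\ge1/(96\Psi)$, with the following property. For every candidate $W\ne\mathcal N(u)$, some $g$ in the list satisfies*

$$\mathbb E\big[\sqrt{r_{u,W}}\,e^g\big]\le1.$$

*Proof.* **Case 1: $W\supsetneq\mathcal N(u)$.** Let $h$ and $h'$ be the fields at $u$ computed from $\mathcal N(u)$ and $W$. Given the other spins, the mean of $\sqrt{r_{u,W}}$ is

$$\left(1-\frac{\sinh^2((h-h')/2)}{\cosh h\cosh h'}\right)^{1/2}.$$

When $h\ne h'$, this is at most $1-\lambda^2e^{-2\lambda d}/8\le1-1/(8\Psi)$.

A zero-field ferromagnet can be sampled by drawing a random partition of $V$ and giving its parts independent uniform signs (Edwards and Sokal, 1988). Flipping a part that meets $W\setminus\mathcal N(u)$ changes $h'-h$, so $\mathbb P(h\ne h')\ge1/2$. The constant $g=1/(16\Psi)$ therefore works.

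**Case 2: some $w\in\mathcal N(u)$ is not in $W$.** We construct one function for each such $w$. Condition on all spins except $(x,y)=(X^u,X^w)$. Their law is

$$\mu(x,y)=e^{\lambda xy+h_1x+h_2y}/Z_\mu,\qquad h_1,h_2\in\lambda\mathbb Z,\quad|h_1|,|h_2|\le\lambda(d-1).$$

Moreover, $r_{u,W}=\rho(x)/\mu(x\mid y)$ for a distribution $\rho$ that does not depend on $y$. We define $g$ from $(h_1,h_2,x,y)$ alone, and verify both requirements conditionally, for every $\rho$.

The $2\times2$ matrix $(\sqrt{\mu(x,y)})$ has Frobenius norm one and determinant $2\sinh\lambda/Z_\mu$. Its smaller singular value is at least this determinant. Bounding a bilinear form by the larger singular value gives

$$\Gamma\triangleq\mathbb E_\mu\sqrt{r_{u,W}}=\sum_{x,y}\sqrt{\rho(x)\mu(x,y)\mu(y)}\le1-\frac{2\sinh^2\lambda}{Z_\mu^2}.$$

Since $Z_\mu\le4e^{\lambda(2d-1)}$ and $1-e^{-2\lambda}\ge\tanh\lambda\ge\lambda/(1+\lambda)$, we have

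$$1-\Gamma\ge\frac1{32(1+\lambda)\Psi}.$$

Unless $h_1=h_2=\pm\lambda(d-1)$, we have $Z_\mu\le4e^{\lambda(2d-2)}$, which improves this bound by a factor $e^{2\lambda}\ge1+\lambda$. Hence $g=1/(96\Psi)$ works, except when $\lambda>2$ and $h_1=h_2=\pm\lambda(d-1)$.

In that remaining case, assume by symmetry that the sign is positive. Write

$$\mu_*=\mu(-1,-1),\qquad\nu=\mu(y=-1),\qquad s_\pm=\mu(x=-1\mid y=\pm1),\qquad\rho_-=\rho(-1).$$

Direct calculation gives

$$\mu_*=\nu s_-\ge\tfrac14e^{-4\lambda(d-1)},\qquad\nu\le2e^{-2\lambda d},\qquad s_-\ge\tfrac12e^{4\lambda}s_+.$$

Take $g=\lambda\,\mathbb 1\{x=y=-1\}-\mu_*$. Then $\mathbb E_\mu g=(\lambda-1)\mu_*\ge1/(8\Psi)$, and

$$e^{\mu_*}\,\mathbb E_\mu\big[\sqrt{r_{u,W}}\,e^g\big]\le\Gamma+e^\lambda\nu\sqrt{s_-\rho_-}.\tag{15}$$

If $\rho_-\le e^{-2\lambda}s_-$, the last term is at most $\mu_*$. Otherwise it is at most $e^{2\lambda}\nu\rho_-\le\rho_-/16$. In that event we also have $\rho_-\ge4s_+$, so

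$$\Gamma\le1-\frac{1-\nu}2\big(\sqrt{\rho_-}-\sqrt{s_+}\big)^2\le1-\frac{\rho_-}{16}.$$

Either way, the right side of (15) is at most $1+\mu_*\le e^{\mu_*}$. □

### B.2 Proof of Theorem 2

As in (Dasarathy et al., 2016), the decoder stops measuring a vertex once it and its neighbors are resolved. Let $\Lambda_u(W)$ be the product of $\ell_{u,W}$ over the samples of the current stage.

**Stage 1.** Take $n_1=\lceil600\,d\,\Psi\log p\rceil$ full samples. Call $W$ *plausible* for $u$ if

$$\Lambda_u(W)\ge p^{-(d+2)}\max_{W'}\Lambda_u(W').$$

Call $u$ *resolved* if it has exactly one plausible candidate, and output that candidate as its neighborhood.

**Stage 2.** Let $T$ consist of the unresolved vertices and the resolved vertices whose output contains an unresolved vertex. Abort if $|T|>(d+1)p/\log^2p$. Otherwise, measure $T$ in $n_2=\lceil\log^2p\rceil$ fresh samples. For each unresolved $u$, output a candidate $W\subseteq T$ maximizing $\Lambda_u(W)$.

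For the two graphs together, the cost is $1200\,d\,\Psi\,p\log p+O(dp)$, which is within the budget for large $p$.

Consider Stage 1. We have $\mathbb E\,r_{u,W}=1$. By Lemma 4, Markov's inequality, and a union bound, with probability at least $1-2/p$, every $u$ and every wrong candidate $W$ satisfy

$$\frac{\Lambda_u(W)}{\Lambda_u(\mathcal N(u))}\le p^{d+2},\qquad\frac12\log\frac{\Lambda_u(W)}{\Lambda_u(\mathcal N(u))}+\sum_tg(x_t)\le(d+2)\log p,\tag{16}$$

where $g$ is the function assigned to $W$. The first inequality makes every true neighborhood plausible. All resolved vertices therefore have correct outputs.

Call $u$ *typical* if every function in its list has empirical mean at least $1/(192\Psi)$. We have $n_1/(192\Psi)>\frac32(d+2)\log p$. Thus the second inequality in (16) makes every wrong candidate of a typical vertex implausible, so typical vertices are resolved.

By Hoeffding's inequality, a vertex is atypical with probability at most $(d+1)e^{-c'n_1}$, where $c'=c'(d,\lambda)>0$. By Markov's inequality, with probability $1-o(1)$ at most $p/\log^2p$ vertices are unresolved. Then the decoder does not abort, and $T$ contains every neighbor of every unresolved vertex.

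For Stage 2, apply the same argument to the $n_2$ full samples whose restrictions to $T$ are observed. Now $p(d+1)e^{-c'n_2}=o(1)$, so all vertices are typical with probability $1-o(1)$. Since $n_2\ge n_1$ for large $p$, each true neighborhood is the unique maximizer. □

## C Clamped Measurements

*Proof of Proposition 2.* To probe $u$, draw $z\in\{-1,1\}^{V\setminus\{u\}}$ uniformly, and measure $u$ in both graphs with the other spins clamped to $z$. Let $Y$ be the product of the two results. Then $\mathbb EY=\mathbb E[\psi_1(z)\psi_2(z)]$, where

$$\psi_i(z)\triangleq\tanh\Big(\lambda\sum_{w\in\mathcal N_i(u)}z^w\Big)$$

and $\mathcal N_i(u)$ is the neighborhood of $u$ in $\mathcal G_i$. If $u\notin V_{\rm s}$, these two functions are independent and centered, so $\mathbb EY=0$.

Suppose instead that $\{u,w\}\in E_{\rm s}$. Both functions are increasing, so Harris's inequality, applied conditionally on $z^w$, gives $\mathbb EY\ge\mathbb E[z^w\psi_1]\,\mathbb E[z^w\psi_2]$. Let $k=|\mathcal N_i(u)|$, and let $S$ be a sum of $k$ independent uniform signs. Since $\mathbb ES^4\le3k^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{k/3}$. By symmetry,

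$$\mathbb E[z^w\psi_i]=\frac1k\,\mathbb E[S\tanh(\lambda S)]\ge\frac{\tanh\lambda}{\sqrt{3k}}.$$

Hence $\mathbb EY\ge\theta\triangleq\tanh^2\lambda/(3d)$.

For each $u$, repeat independent probes until the running sum $\Sigma$ of $Y-\theta/2$ leaves the interval

$$\big(-\theta^{-1}\log100,\ \theta^{-1}\log(100p)\big).$$

Keep $u$ if the sum exits at the upper end. By Hoeffding's lemma, $e^{\theta\Sigma}$ is a supermartingale when $u\notin V_{\rm s}$, and $e^{-\theta\Sigma}$ is one when $u\in V_{\rm s}$. The respective error probabilities are at most $1/(100p)$ and $1/100$. The kept set therefore equals $V_{\rm s}$ with probability at least $0.97$, and it then determines $E_{\rm s}$.

By Wald's identity, the expected number of probes is $O(\theta^{-2})$ for $u\notin V_{\rm s}$, and $O(\theta^{-2}\log p)$ for each of the at most two other vertices. By Markov's inequality, aborting at a suitable budget of order $p/\theta^2$ adds at most $0.05$ to the error probability.

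For the lower bound, each measurement returns one bit, while there are $e^{\Omega(p\log p)}$ matchings on $V$. Taking one graph to be a uniformly random matching and the other to be empty proves the claim. □

The same sequential test justifies the statement in Section 3. If both graphs are matchings and $\mathcal G_1$ is known, apply it to $Y=X^uX^w$ in $\mathcal G_2$ for each $\{u,w\}\in E_1$, with $\theta=\tanh\lambda$.
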